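# How well can $p$ vicious walkers describe the extremes of a curved growing interface?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rambeau and Schehr approximated the maximum $M$ of a curved Kardar-Parisi-Zhang interface and its position $X$, in the long time limit, by those of $p$ non-intersecting Brownian bridges pinned at a common point. We determine how far this approximation can be improved when the end points may have any joint law, the diffusion constant being fixed and the time interval $[-T,T]$ being non-random. For large $p$, the smallest total variation error on the law of $(M,X)$ lies between $e^{-Cp}$ and $\exp[-cp/(\ln p)^{12}]$. For the upper bound we construct at most $p$ walkers whose whole top path is within $e^{-cp}$ of the Airy$_2$ process minus a parabola, on an interval of length $cp^{1/3}/(\ln p)^4$. This length is optimal up to the logarithmic factor.

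## Introduction

At long times, the rescaled profile of a growing droplet in solvable models of the Kardar-Parisi-Zhang (KPZ) class is $\mathcal L(u)=\mathcal A_2(u)-u^2$, where $\mathcal A_2$ is the stationary Airy$_2$ process [1, 2]. Let $M$ be its maximum and $X$ the position of this maximum. They also give the ground state energy and the free end of a directed polymer in a random medium.

Rambeau and Schehr [3, 4] replaced $\mathcal L$ by the top path of a watermelon, that is, of $p$ non-intersecting Brownian bridges pinned at a common point. They computed the extremal statistics of this path exactly, and found good agreement with simulations already for $p\sim10$. The limiting law of $(M,X)$ was obtained later [5, 6]. Its tails satisfy, for large $x$ [7, 8],
$$e^{-Cx^3}\le \mathbb P(|X|>x)\le e^{-cx^3}.\tag{1}$$
Here and below, $c$ and $C$ are positive constants whose values may change. The squared height of the watermelon is distributed as the top eigenvalue of a real Wishart matrix [9], for which the known rate of convergence is $p^{-2/3}$ [10].

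There are also descriptions of the whole path $\mathcal L$ by finitely many walkers. The exact one of Corwin and Hammond [11] needs a random floor, which carries the effect of infinitely many further walkers. Dauvergne and Virág [12] removed the floor and approximated the top $p/2$ lines of the Airy line ensemble. Their $p$ bridges must be pinned again at time steps of at most $p^{-2/3-\gamma}$, with $\gamma\le2$, and their error bound is $\exp(-c\gamma p^{\gamma/12})$ per step. Aggarwal and Huang [13] removed the floor on long intervals through an approximate coupling of the paths.

In this Letter we ask what accuracy $p$ walkers can reach with no floor and no intermediate pinning. Fix a non-random $T>0$. Draw, from an arbitrary law, a number $q\le p$ and points $a_1\ge\dots\ge a_q$, $b_1\ge\dots\ge b_q$. Join them over $[-T,T]$ by non-intersecting Brownian bridges $x_1>\dots>x_q$, with variance $2$ per unit time like $\mathcal L$. Coinciding end points are understood as the usual limit. We call this a *$p$-walker system*. In these units, the watermelon of [3, 4] is the case $T=p^{1/3}$, $a_i=b_i=-2p^{2/3}$.

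Let $\varepsilon_p(T)$ be the infimum, over such systems, of the total variation distance between the laws of $x_1$ and of $\mathcal L$ on $[-T,T]$. Let $\delta_p$ be the infimum, over $T$ and over such systems, of the total variation distance between the laws of $(\max x_1,\operatorname{argmax}x_1)$ and of $(M,X)$.

**Theorem.** *There are constants $c,C>0$ such that, for all large $p$,*
$$\varepsilon_p(T)\le e^{-cp}\ \text{ if }\ T\le \frac{c\,p^{1/3}}{(\ln p)^4},\qquad \varepsilon_p(T)\ge\frac14\ \text{ if }\ T\ge Cp^{1/3},\tag{2}$$
$$e^{-Cp}\le\delta_p\le\exp\Big[-\frac{c\,p}{(\ln p)^{12}}\Big].\tag{3}$$

The number of walkers needed to obtain the extremal statistics with accuracy $\delta$ is therefore $(\ln 1/\delta)^{1+o(1)}$.

## Method

We start from Dyson's Brownian motion with a very large number of particles. The deep particles act on the top path essentially through one analytic function, evaluated near the top. We remove them, and imitate this function by a weight on the end points of the remaining walkers. The main difficulty is to make this weight positive.

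*Weighted walkers.* We use the determinantal martingales of Katori and Tanemura [14]. Let $B_\tau$ be a Brownian motion of variance $2\tau$, started from $a$ under $\mathbb E_a$. If $f$ is a polynomial times an exponential $e^{\kappa z}$, set
$$H_\tau f(x)=\mathbb E_0 f(x+iB_\tau)=e^{-\tau\partial^2}f(x).$$
Take $a_1>\dots>a_q$ and a function $Q$ of this type, real on $\mathbb R$ and non-zero at the $a_j$. Define
$$\ell_j(z)=\frac{Q(z)}{Q(a_j)}\prod_{k\le q,\,k\ne j}\frac{z-a_k}{a_j-a_k},\qquad \psi_j(\tau,x)=H_\tau\ell_j(x).\tag{4}$$
Then $\psi_j(\tau,B_\tau)$ is a martingale and $\psi_j(0,a_i)=\delta_{ij}$.

Fix an interval $I$ and a time $S$. Give independent Brownian motions $x_i$, started from the $a_i$, the possibly signed weight
$$\mathbf 1\{x_1>\dots>x_q\text{ on }[0,S]\}\ \prod_i\mathbf 1_I(x_i(S))\ \det_{i,j}\psi_j(S,x_i(S)).\tag{5}$$
If the determinant is positive for ordered end points in $I$, then (5), once normalized, is a $q$-walker system on $[0,S]$.

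Exchanging two walkers after their first meeting reverses the sign of the determinant [15]. The first indicator can thus be dropped when integrating, and the total mass is
$$Z=\det_{i,j}\big(\delta_{ij}-\mathbb E_{a_i}[\psi_j(S,B_S);\,B_S\notin I]\big).\tag{6}$$
Now fix $x_1=g$, and apply the same exchange to the other walkers, killed at the time $\zeta$ when they hit $g$. With respect to Wiener measure, the top path has the unnormalized density $\det\mathsf D(g)$. The first row is $\mathsf D_{1j}=\psi_j(S,g(S))\mathbf 1_I(g(S))$. For $i\ge2$, optional stopping gives
$$\begin{aligned}\mathsf D_{ij}&=\mathbb E_{a_i}[\psi_j(S,B_S);\,B_S\in I,\ \zeta>S]\\&=\delta_{ij}-\mathbb E_{a_i}[\psi_j(\zeta,g(\zeta));\,\zeta\le S]-\mathbb E_{a_i}[\psi_j(S,B_S);\,B_S\notin I,\ \zeta>S].\end{aligned}\tag{7}$$
Apart from the last term, only the values of the $\psi_j$ along $g$ enter.

For $Q=1$ and $I=\mathbb R$, the determinant in (5) is a ratio of Vandermonde determinants, and we obtain Dyson's Brownian motion [16]. Since $H_\tau(e^{\kappa z}P)(x)=e^{\kappa x-\kappa^2\tau}(H_\tau P)(x-2\kappa\tau)$, the choice $Q=e^{\kappa z}$ adds a drift $2\kappa$ to all its particles.

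*Motion of zeros.* Positivity will follow from the next lemma. The equation of motion used in its proof is classical [17].

**Lemma.** *Let $f\neq0$ be a complex polynomial of degree at most $n$, let $I$ be a compact real interval, and let $r>0$. If $0\le\tau\le r^2/(64\,n\ln 3n)$, then $H_\tau f$ has no more zeros in $I$ than $f$ has within distance $r$ of $I$, counting multiplicities.*

*Proof.* The discriminant of $H_\tau f$ is a polynomial in $\tau$. It is not identically zero, because $H_\tau f$, suitably rescaled, tends to a Hermite polynomial as $\tau\to\infty$. The zeros are therefore continuous in $\tau$ and simple except at finitely many times. At all other times,
$$\dot z_j=2\sum_{k\neq j}\frac1{z_j-z_k}.$$

Put $L=\ln3n$, $\lambda=4L/r$ and $\varrho(z)=\sqrt{1+\lambda^2\operatorname{dist}(z,I)^2}$. If $z_I$ is the point of $I$ closest to $z$ and $v=\lambda(z-z_I)$, then $\nabla\varrho=\lambda v/\sqrt{1+|v|^2}$. Hence $\nabla\varrho$ is bounded by $\lambda$ and is $\lambda^2$-Lipschitz. With $s(x)=1/(1+e^{-x})$, define
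$$\theta_\tau(z)=s\big(3L-4n\lambda^2\tau-\varrho(z)\big),$$
and let $\omega(z)$ be $s'$ at the same argument. As $|s''|\le s'$, the function $\ln\omega$ is $\lambda$-Lipschitz. From $\nabla\theta_\tau=-\omega\nabla\varrho$ we get
$$|\nabla\theta_\tau(z)-\nabla\theta_\tau(z')|\le2\lambda^2\,(\omega(z)+\omega(z'))\,|z-z'|.$$
Grouping the terms $(j,k)$ and $(k,j)$ then yields
$$\frac{d}{d\tau}\sum_j\theta_\tau(z_j)\le-4n\lambda^2\sum_j\omega(z_j)+4\lambda^2\sum_{j<k}\big(\omega(z_j)+\omega(z_k)\big)\le0 .$$

At time $0$, a zero farther than $r$ from $I$ contributes at most $s(-L)\le1/(3n)$ to the sum. At time $\tau$ we have $4n\lambda^2\tau\le L$, so a zero in $I$ contributes at least $s(2L-1)\ge1-1/(3n)$. The first count in the statement thus exceeds the second by at most $2/3$, and both are integers. ∎

## Results for $p$ vicious walkers

Write $\langle z\rangle=\max(1,|z|)$ and $\ln_+=\max(0,\ln)$. Consider any number $N$ of points $0=a_1>\dots>a_N$ such that
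$$\sum_k\langle a_k\rangle^{-2}\le p,\qquad \sum_{k\ne j}\ln_+\frac{\langle a_j\rangle}{|a_j-a_k|}\le p\,\langle a_j\rangle^2\quad\text{for all }j.\tag{8}$$
Let $q\le p$ be the number of these points in $[-1,0]$.

**Proposition.** *Let $p$ be large, assume (8), and let $S\le c/(p\ln^4p)$. There is a law of end points for $q$ vicious walkers started from $a_1,\dots,a_q$ such that their top path on $[0,S]$ is within $e^{-p}$, in total variation, of the top path of Dyson's Brownian motion started from $a_1,\dots,a_N$. The constants do not depend on $N$.*

The rest of this section is the proof. Let $A$ be a large integer, fixed at the end, and set
$$K=Ap,\qquad w=\frac1{2\ln K},\qquad d=\Big\lceil\frac{20K}{w}\Big\rceil,\qquad n=d+p.$$
In this section the constants $C$ do not depend on $A$, and $p$ is large in terms of $A$. For $c$ small in terms of $A$, the condition on $S$ gives
$$S\le\frac{w^2}{1024\,n\ln3n},\qquad\text{hence}\qquad n^2S\le p,\quad \frac{w^2}{S}\ge1024K,\quad pS=o(1).\tag{9}$$

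*The Dyson process.* Adding a common linear function maps bridges to bridges. We may therefore give the Dyson process the drift $2\kappa$, with $\kappa=\sum_{k>q}1/a_k$. We mark by a star the quantities (4) and (7) for these $N$ walkers, with $Q=e^{\kappa z}$ and $I=\mathbb R$. With $E(v)=(1-v)e^v$, we have
$$\ell_j^*(z)=\frac{W(z)}{(z-a_j)W'(a_j)},\qquad W(z)=F(z)\prod_{k\le q}(z-a_k),\qquad F(z)=\prod_{k>q}E(z/a_k).$$

The bound $|E(v)|\le e^{|v|^2/2}$ and (8) give $|W(z)/(z-a_j)|\le e^{Cp\langle z\rangle^2}$. For the denominator, let $k>q$, $k\ne j$ and $v=a_j/a_k\ge0$. Then
$$|E(v)|\ge e^{-v^2}\min\big(1,|a_j-a_k|/\langle a_j\rangle\big).$$
For $v\le1/2$ this follows from $|\ln E(v)|\le v^2$. For $v>1/2$ it follows from $|E(v)|=ve^v|a_j-a_k|/|a_j|$ and $ve^v\ge e^{-v^2}$. Thus (8) gives $|W'(a_j)|\ge e^{-3p\langle a_j\rangle^2}$. Since $pS$ is small, we obtain, for real $x$ and $\tau\le S$,
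$$|\ell^*_j(z)|\le e^{Cp(\langle z\rangle^2+\langle a_j\rangle^2)},\qquad|\psi^*_j(\tau,x)|\le e^{Cp(\langle x\rangle^2+\langle a_j\rangle^2)}.\tag{10}$$
On the disc $|z|\le1/2$, (8) also gives $|\ln F|\le p/4$ and $|F'/F|\le p$.

*The choice of $Q$.* We need a polynomial that is very close to $F$ near the origin but, unlike $F$, has no zero near the interval occupied by the $q$ walkers. In the strip $|\operatorname{Im}z|<w$ we have $|\tanh(\pi z/4w)|<1$. Define there
$$\varphi(z)=\frac{4w}{\pi}\sum_{k=0}^{K-1}\frac{\tanh^{2k+1}(\pi z/4w)}{2k+1}.$$
(A truncated logarithm is used in a related way by Barvinok [18].) The complete series would sum to $z$. For $|z|\le w/2$ we have $|\tanh(\pi z/4w)|\le\tan(\pi/8)<1/2$, so $|\varphi(z)-z|\le e^{-K}$. In the whole strip,
$$|\varphi|\le\frac{4w}\pi\Big(1+\frac12\ln2K\Big)\le\frac12 .$$
Hence $F\circ\varphi$ is analytic in the strip, positive on $\mathbb R$, and of modulus between $e^{-p/4}$ and $e^{p/4}$.

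Let $Q$ be the Chebyshev series of $F\circ\varphi$ on $[-4,4]$, truncated at degree $d$. The ellipse $\{4\cos\gamma:|\operatorname{Im}\gamma|\le w/5\}$ lies in the strip, so the $k$-th coefficient is at most $2e^{p/4-kw/5}$ in modulus [19]. On the smaller ellipse $|\operatorname{Im}\gamma|\le w/10$, this gives
$$|Q-F\circ\varphi|\le(20/w)\,e^{p/4-2K}\le e^{-K}.$$
The smaller ellipse contains $[-4,4]$ and the rectangle $\Omega=\{|\operatorname{Re}z|\le3,\ |\operatorname{Im}z|\le w/4\}$. Consequently $Q>0$ on $[-4,4]$, and
$$e^{-p}\le|Q|\le e^p\ \text{ on }\Omega\cup[-4,4],\qquad|Q-F|\le e^{p-K}\ \text{ on }\Omega\cap\{|z|\le w/2\}.\tag{11}$$

From now on, unstarred quantities refer to this $Q$, to the points $a=(a_1,\dots,a_q)$, and to $I=[-2,2]$.

Bernstein's growth estimate gives $|Q(4\cos\gamma)|\le e^{p+d|\operatorname{Im}\gamma|}$. If $4\cos\gamma=x+iy$, then $|\operatorname{Im}\gamma|\le|x|+|y|$, and $|\operatorname{Im}\gamma|\le|y|$ when $x\in I$. With (8), this bounds $|\ell_j(x+iy)|$ by $e^{Cp+n|y|}$ for $x\in I$, and by $e^{Cp+n|x|+n|y|}$ for all $x$. Since $n^2S\le p$,
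$$|\psi_j(\tau,x)|\le e^{Cp}\ \ (x\in I),\qquad|\psi_j(\tau,x)|\le e^{Cp+n|x|}\ \ (x\in\mathbb R).\tag{12}$$
The Cauchy-Schwarz inequality and (9) then give, for $i,j\le q$,
$$\mathbb E_{a_i}[\,|\psi_j(S,B_S)|;\,B_S\notin I]\le e^{Cp+n-1/(8S)}\le e^{Cp-K}.\tag{13}$$
By (6), $|Z-1|\le e^{Cp-K}$ for $A$ large. All the distances $|a_j-a_k|$ here are at most $1$, so the same bounds hold for the configuration $a^{(i)}$ obtained by deleting $a_i$ from $a$, with the same $Q$.

Let $m\ge1$ be the number of points with $|a_j|\le w/2$. For $j\le m$, the function $\ell_j^*$ is given by (4) with $F$ in place of $Q$. By (8) and (11), $|\ell_j-\ell_j^*|(x+iy)\le e^{Cp-K}$ when $|x|,|y|\le w/4$. The event $|B_\tau|>w/4$ has probability at most $2e^{-16K}$. Using Cauchy-Schwarz on this event, we find
$$|\psi_j(\tau,x)-\psi_j^*(\tau,x)|\le e^{Cp-K}\qquad(j\le m,\ |x|\le w/4,\ \tau\le S).\tag{14}$$

*Positivity.* For $k\le q$ and $b_1>\dots>b_k$ in $I$, set
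$$h_k(\tau;b)=\det_{1\le i,j\le k}H_\tau(z^{k-j}Q)(b_i),\qquad h_k(0;b)=\prod_iQ(b_i)\prod_{i<j}(b_i-b_j)>0 .$$
Suppose that $h_k(\tau;b)=0$ for some $\tau\le S$. Then $H_\tau(PQ)$ has $k$ zeros in $I$, for some polynomial $P\ne0$ of degree less than $k$. By (11), $PQ$ has at most $k-1$ zeros within distance $w/4$ of $I$. This contradicts the Lemma, which applies by (9). By continuity in $\tau$, $h_k(S;b)>0$.

The determinant in (5) equals $h_q(S;x(S))/h_q(0;a)$, so it is positive. We have thus constructed a $q$-walker system. Let $\nu$ be the law of its top path, whose density is $\det\mathsf D/Z$.

*Stability of the determinant.* To perturb $\det \mathsf D$ we need a bound on $\mathsf D^{-1}$, which the Lemma also provides. For $b_1>\dots>b_{q-1}$ in $I$, let
$$\Phi_\tau(\alpha;b)=\det_{1\le i,l\le q-1}H_\tau\big((z-\alpha)z^{q-1-l}Q\big)(b_i).$$
At $\tau=S$ this is a polynomial in $\alpha$ of degree $q-1$, with leading coefficient $\pm h_{q-1}(S;b)$. If $\alpha\in\mathbb C$ is a root, then $H_S((z-\alpha)PQ)$ has $q-1$ zeros in $I$, for some $P\ne0$ of degree at most $q-2$. The Lemma forces $\alpha$ to lie within $w/4$ of $I$. Hence $|\Phi_S(a_j;b)|\le4^qh_{q-1}(S;b)$.

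The functions $\ell_l$, $l\ne j$, form the Lagrange basis, at the nodes $a^{(j)}$, of the space spanned by the functions $(z-a_j)z^kQ$, $0\le k\le q-2$. Therefore
$$\det\big[\psi_l(S,b_k)\big]_{k\le q-1,\ l\ne j}=\frac{\Phi_S(a_j;b)}{\Phi_0(a_j;a^{(j)})}.$$
The denominator has modulus $h_q(0;a)/Q(a_j)$. By (8) and (11), this is at least $e^{-3p}h_{q-1}(0;a^{(i)})$ for every $i$. We conclude that, for all $i,j\le q$,
$$\Big|\det\big[\psi_l(S,b_k)\big]_{k\le q-1,\ l\ne j}\Big|\le e^{Cp}\,\frac{h_{q-1}(S;b)}{h_{q-1}(0;a^{(i)})}.\tag{15}$$

The ratio on the right is the determinant in (5) for the walkers started from $a^{(i)}$, whose total mass is at most $2$. By the exchange argument, the $(i,j)$ minor of $\mathsf D(g)$ is an integral of the determinant on the left over these non-crossing walkers. There are two cases.

- For $i\ge2$, their top path is fixed to be $g$. The modulus of the minor therefore has Wiener integral at most $e^{Cp}$.
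- For $i=1$, they are constrained to stay below $g$. After applying (15) we may drop this constraint, so the minor is at most $e^{Cp}$ in modulus for every $g$.

Let $\|\cdot\|$ be the sum of the moduli of the entries of a matrix. This norm is submultiplicative, and $|\det(1+\mathsf Y)-1|\le e^{\|\mathsf Y\|}-1$. Cramer's rule, and an expansion along the first row using (12), give
$$\int\|\mathsf D^{-1}\|\,d\nu\le e^{Cp},\qquad\det\mathsf D\le e^{Cp}.$$
Let $\mathcal G$ be the set of paths with $\det\mathsf D>0$, $\|\mathsf D^{-1}\|\le e^{C_0p}$ and $\sup|g|\le w/4$. The last condition fails with Wiener probability at most $2e^{-16K}$. By the two bounds above and Markov's inequality, there is a constant $C_0$, independent of $A$, such that for $A$ large
$$\nu(\mathcal G)\ge1-2e^{-2p}.\tag{16}$$

*Comparison of the densities.* Fix $g\in\mathcal G$. A walker with index $i>m$ must rise by at least $|a_i|/2$ to hit $g$. By (9),
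$$\mathbb P_{a_i}(\zeta\le S)\le e^{-a_i^2/(16S)}\le e^{-K\langle a_i\rangle^2}.\tag{17}$$

Let $\mathsf D^*_m$ be the upper left $m\times m$ block of $\mathsf D^*$. In $\mathsf D$, replace the corresponding block by $\mathsf D_m^*$, and replace the rows $i>m$ by those of the identity. By (7), (12)–(14) and (17), this changes $\mathsf D$ by at most $e^{Cp-K}$ in norm. The new matrix is block triangular, so for $A$ large
$$\Big|\frac{\det\mathsf D^*_m}{\det\mathsf D}-1\Big|\le e^{Cp-K},\qquad\|(\mathsf D_m^*)^{-1}\|\le2e^{C_0p}.\tag{18}$$

The Schur complement formula gives $\det\mathsf D^*=\det\mathsf D_m^*\,\det(1+\mathsf Y)$, where, for $i,j>m$,
$$\mathsf Y_{ij}=\mathsf D^*_{ij}-\delta_{ij}-\sum_{k,l\le m}\mathsf D^*_{ik}\,(\mathsf D_m^*)^{-1}_{kl}\,\mathsf D^*_{lj}.$$
By (10), (17) and (18), $|\mathsf Y_{ij}|\le\exp(-K\langle a_i\rangle^2+Cp\langle a_j\rangle^2)$. Conjugate $\mathsf Y$ by the diagonal matrix with entries $e^{K\langle a_i\rangle^2/2}$. For $A$ large, the result has norm at most
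$$\Big(\sum_ie^{-K\langle a_i\rangle^2/4}\Big)^2\le\Big(e^{-K/4}\sum_i\langle a_i\rangle^{-2}\Big)^2\le p^2e^{-K/2}.$$

We now fix $A$ large enough. On $\mathcal G$ we then have $\det\mathsf D^*\ge(1-e^{-2p})\det\mathsf D/Z$. The total variation distance is the Wiener integral of the positive part of $\det\mathsf D/Z-\det\mathsf D^*$. By (16), it is at most $3e^{-2p}\le e^{-p}$. This proves the Proposition. ∎

## Application to stochastic growth processes

We now return to the interface profile $\mathcal L$ and prove the Theorem.

*Upper bounds.* Let $\lambda_1>\dots>\lambda_N$ be the eigenvalues of a standard $N\times N$ Hermitian Brownian motion started from $0$, and set
$$\mathcal L^N_k(u)=N^{1/6}\big[\lambda_k(1+2uN^{-1/3})-2\sqrt N-2uN^{1/6}\big].$$
This is a Dyson Brownian motion of variance $2$ with a constant drift. As $N\to\infty$, its top lines converge in law, uniformly on compact sets, to the parabolic Airy line ensemble, whose top line is $\mathcal L$. In both ensembles, given the second line and the values of the first line at two times, the first line in between is a Brownian bridge conditioned to stay above the second [11, 12].

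It follows that $\mathcal L_1^N\to\mathcal L$ in total variation on $[0,2T]$, for each fixed $T$. Indeed, take the two times to be $-1$ and $2T+1$. By Scheffé's lemma, the law of the conditioned bridge restricted to $[0,2T]$ is continuous in total variation as a function of its end points and its floor. Skorokhod's representation then gives the claim.

We next check (8). The points $\mathcal L_k^N(0)$ form a determinantal process with a positive semidefinite kernel. Its density is at most $C\langle x\rangle^{1/2}$, uniformly in $N$ and $x$. This is the lower bound on the Christoffel function of the Hermite weight [20], written in edge units.

Let $R\ge1$, $\Lambda=R^{3/2}$ and $y_k=\mathcal L^N_k(0)/R$. The $y_k$ have density $\rho(y)\le C\Lambda\langle y\rangle^{1/2}$. By Hadamard's inequality, their correlation functions are bounded by products of $\rho$. Expanding the products, we get for $f\ge0$ and $\chi\ge0$
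$$\mathbb E\prod_k(1+f(y_k))\le e^{\int f\rho},$$
$$\mathbb E\sum_j\chi(y_j)\prod_{k\ne j}(1+f(y_j,y_k))\le\int\chi(x)\rho(x)\,e^{\int f(x,y)\rho(y)dy}\,dx .$$

The first bound gives $\mathbb E\exp\sum_k\langle y_k\rangle^{-2}\le e^{C\Lambda}$. In the second, take
$$1+f(x,y)=\max\big(1,2\langle x\rangle/|x-y|\big)^{1/2},\qquad\chi(x)=e^{-C_1\Lambda\langle x\rangle^2/2}.$$
The inner integral is at most $C\Lambda\langle x\rangle^{3/2}$, so the right-hand side is at most $e^{-\Lambda}$ for a large constant $C_1$. By Markov's inequality, with probability at least $1-2e^{-\Lambda}$,
$$\sum_k\langle y_k\rangle^{-2}\le C_1\Lambda,\qquad\sum_{k\ne j}\ln_+\frac{2\langle y_j\rangle}{|y_j-y_k|}\le C_1\Lambda\langle y_j\rangle^2\quad\text{for all }j.$$
The tails of the Tracy-Widom law [21] also give $\limsup_N\mathbb P(|y_1|>1)\le Ce^{-c\Lambda}$.

Choose $R$ so that $p=4C_1\Lambda$, and set $a_k=y_k-y_1$. When $|y_1|\le1$, the quantities $\langle a_k\rangle$ and $\langle y_k\rangle$ differ by at most a factor $2$. Hence, for large $N$, (8) holds with probability at least $1-Ce^{-cp}$. On this event we apply the Proposition, conditionally on the starting points. Off it, we use any single walker.

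Undoing the scaling multiplies times by $R^2$, which is of order $p^{4/3}$. For $T\le cp^{1/3}/(\ln p)^4$ and $N$ large enough, we obtain a $p$-walker system whose top path is within $e^{-cp}$ of $\mathcal L$ on $[0,2T]$. By stationarity, $\mathcal L(u+T)+2Tu+T^2$ has the same law as $\mathcal L(u)$, which transfers the result to $[-T,T]$. This is the first half of (2).

When $|X|\le T$, the maximum of $\mathcal L$ on $[-T,T]$ is its global maximum. Therefore $\delta_p\le\varepsilon_p(T)+\mathbb P(|X|>T)$. Taking $T=cp^{1/3}/(\ln p)^4$ and using (1) gives the upper bound in (3).

*Lower bounds.* We show that, on a longer interval, $p$ walkers cannot bend the top path enough to localize its maximum. Fix any end points $a,b$ of $q\le p$ walkers.

The walkers are the eigenvalues of a Hermitian Brownian motion conditioned on its final spectrum [16]; see also [13, Lemma 4.28]. Thus $x_1(u)$ has the law of
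$$\lambda_{\max}\Big(\frac{T-u}{2T}\mathbf A+\frac{T+u}{2T}\mathbf B+\sigma(u)\mathbf G\Big),\qquad\sigma(u)^2=\frac{T^2-u^2}{T}.$$
Here $\mathbf A,\mathbf B$ are Hermitian matrices with spectra $a,b$, whose joint law does not depend on $u$. The matrix $\mathbf G$ is an independent standard GUE matrix of size $q$. We know that $\lambda_{\max}$ is subadditive and positively homogeneous, that $\mathbb E\lambda_{\max}(\mathbf G)\le C\sqrt p$, and that $0\le\sigma(0)-\sigma(u)\le u^2T^{-3/2}$. Hence
$$\mathbb E\big[2x_1(0)-x_1(u)-x_1(-u)\big]\le C\sqrt p\;u^2\,T^{-3/2}.\tag{19}$$

We now use a shift argument, of the kind developed in [22]. Choose $k\ge1$ with $\mathbb P(|M|\le k,\ |X|\le k)\ge0.9$. Set $y=5k$ and $u_0=25y^2$, and suppose that $T>u_0$. Let $\mathbb P'$ be the law of the walkers after adding the tent $\xi(u)=y\max(0,1-|u|/u_0)$ to $x_1$.

Raising the top path preserves the non-crossing condition. By the Cameron-Martin formula on $[-u_0,u_0]$ and (19), the relative entropy of $\mathbb P'$ with respect to $\mathbb P$ is
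$$\frac12\,\mathbb E\int\xi'\,dx_1+\frac14\int\xi'^2\,du\le Cyu_0\sqrt p\;T^{-3/2}+\frac{y^2}{2u_0}.$$
For $T\ge C_2p^{1/3}$, with $C_2$ a large constant, this is at most $0.08$. By Pinsker's inequality, $\mathbb P$ and $\mathbb P'$ are then within $0.2$ in total variation.

Let $\mathcal E$ be the event that $|\max x_1|\le k$ and $|\operatorname{argmax}x_1|\le k$. On $\mathcal E$ we have $\max(x_1+\xi)>k$. Therefore
$$\mathbb P(\mathcal E)\le\mathbb P'(\max x_1>k)\le1-\mathbb P(\mathcal E)+0.2,$$
so $\mathbb P(\mathcal E)\le0.6$. This bound holds for all end points, and so for every $p$-walker system.

For $\mathcal L$, on $\mathbb R$ or on $[-T,T]$, the same event has probability at least $0.9$. When $T\ge C_2p^{1/3}$, both the path law and the law of the extremes thus have error at least $1/4$. This gives the second half of (2).

When $T<C_2p^{1/3}$, the walkers reach their maximum inside $[-T,T]$. By (1), the error on $(M,X)$ is then at least $\mathbb P(|X|>C_2p^{1/3})\ge e^{-Cp}$. The two cases together give the lower bound in (3). ∎

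## Conclusion

With a suitable law for their end points, $p$ vicious walkers reproduce the long time extremal statistics of a curved KPZ interface with error $\exp(-p^{1-o(1)})$. No $p$-walker system does better than $e^{-Cp}$. The construction keeps the starting points of the top walkers of a Dyson process, and replaces all the others by a positive weight on the final positions.

These end points are random and are built from the spectrum of a large random matrix. The result therefore describes what $p$ walkers can achieve, and does not provide a faster numerical scheme. We have not determined whether a logarithmic factor is needed in (3), whether the path error $e^{-cp}$ in (2) is optimal, or how well non-random end points can do.
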